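# Local convergence of variational Bayesian approximations for exponential family models with missing values and dependent data

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove local convergence of the variational Bayes iteration for exponential family models with missing values without assuming independence. The criterion involves only the values of the likelihood, and it gives a geometric rate and a final error of order $n^{-1/2}$. It holds for every irreducible finite-state hidden Markov model of exponential family form with nonsingular information, whether or not the filter forgets its initial state. Under arbitrary dependence it holds when less than half of the information is missing. Both the criterion and the threshold of one half are shown to be sharp.

## 1 INTRODUCTION

Many of the incomplete-data models fitted by variational Bayes have dependent observations; see MacKay (1997) and Beal (2003). Wang and Titterington (2004) stated that, for exponential family models with missing values, the variational iteration converges locally to the true parameter with probability 1 as the sample size grows. They list hidden Markov models among their motivating examples, but their theorem concerns independent observations. Its proof applies the law of large numbers to the derivative of the iteration map.

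For independent data, finite-sample rates were later obtained by Balakrishnan, Wainwright and Yu (2017) for the EM algorithm and by Zhang and Yang (2023) for variational Bayes. The general theorems of Bhattacharya, Pati and Yang (2023) and Caprio, Corenflos and Power (2026) permit dependence, but require bounds on how strongly one variational factor responds to the other. For hidden Markov models, the Hessian limit of Bickel, Ritov and Rydén (1998) and the Baum–Welch guarantees of Yang, Balakrishnan and Wainwright (2017) use conditions under which the hidden chain mixes *given the observations*. Conditional mixing can fail even when the complete data mix rapidly, both for chains (Kaijser, 1975) and for random fields (Rebeschini and van Handel, 2015). Consistency of the global maximum likelihood estimator does not need it (Leroux, 1992; Comets and Gidas, 1992; Douc, Moulines, Olsson and van Handel, 2011). Consistency, however, does not exclude false limits of the iteration arbitrarily near the truth.

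In this paper we dispense with both independence and conditional mixing. Let $\Sigma$ be the complete-data information, and suppose that the observed log-likelihood ratio lies between two quadratics with information matrices $J_-\le J_+$. Theorem 1 gives local convergence whenever

$$J_-^{-1}-J_+^{-1}<\Sigma^{-1}.$$

Theorem 2 shows that one can take $J_-=J_+$ for every irreducible finite-state hidden Markov model of exponential family form. Its one-state case is the theorem of Wang and Titterington, in corrected form. We then treat hidden random fields, including one whose conditional law undergoes a phase transition. Theorem 3 shows that the criterion is sharp.

Several tools are borrowed. Controlling derivatives through convexity is a standard device (Hjort and Pollard, 1993). Passing from complete to incomplete data by conditioning the likelihood ratio follows Le Cam and Yang (1988). Submultiplicativity of the likelihood is used as in Leroux (1992), and the martingales in Appendix B are familiar from the theory of filter stability.

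## 2 MODELS WITH DEPENDENT DATA AND THEIR VARIATIONAL APPROXIMATIONS

Let $\Theta\subseteq\mathbb R^m$ be open and convex. For each $n$, the latent data $X$ and the observed data $Y$ have joint density

$$p_n(X,Y|\theta)=f_n(X,Y)\exp\{\theta^\top T_n(X,Y)-n\psi_n(\theta)+R_n(\theta,X,Y)\}. \tag{1}$$

No product structure is assumed. The term $R_n$ accommodates end effects in Markov models. We write $\mathbb P$ and $\mathbb E$ for probability and expectation under the true value $\theta^*$, and put

$$t=\theta-\theta^*,\qquad U_n=T_n-nD\psi_n(\theta^*),\qquad A_n(t)=\psi_n(\theta)-\psi_n(\theta^*)-t^\top D\psi_n(\theta^*).$$

Symmetric matrices are compared in the positive definite order, and the positive constants $c,C$ may change from line to line. We assume the following.

(A1) Each $\psi_n$ is convex and twice continuously differentiable, and $D^2\psi_n(\theta)\to\Sigma>0$ as $(n,\theta)\to(\infty,\theta^*)$.

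(A2) $R_n(\theta^*,X,Y)=0$ and $|R_n(\theta,X,Y)|\le C_0\{1+A_n(t)\}$.

(A3) The prior $p(\theta)$ is a probability density, continuous and positive at $\theta^*$.

Since (1) integrates to one, for small $t$ and large $n$ we have

$$\mathbb E e^{t^\top U_n}\le Ce^{nA_n(t)}\le Ce^{Cn\|t\|^2}. \tag{2}$$

**Remark 1.** *In Wang and Titterington (2004), $T_n$ is a sum over independent pairs $(x_i,y_i)$, $\psi_n=\psi$, $R_n=0$ and the prior is conjugate. A nonconvex parameter set is covered by extending the prior by zero to its convex hull.*

The variational approximation $q_X(X)q_\theta(\theta)$ is computed by maximising the negative free energy over each factor in turn. Start with $q_\theta$ concentrated at $\theta^{(0)}$ and repeat two stages, in which brackets denote expectations under the current factors.

(i) Replace $q_X$ by $q_X^\circ\propto\exp\langle\log p_n(X,Y|\theta)\rangle_\theta$.

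(ii) Replace $q_\theta$ by the density proportional to $p(\theta)\exp\langle\log p_n(X,Y|\theta)\rangle_X$.

The estimate $\theta^{(k)}$ is the mean of $q_\theta$ after $k$ cycles. For dependent data stage (i) is often approximated. We say that a run has *tolerance $z$* if each $q_X$ it uses satisfies $\mathrm{KL}(q_X\|q_X^\circ)\le z$. The exact algorithm has every tolerance.

## 3 A CRITERION FOR CONVERGENCE OF THE ITERATIVE ALGORITHM

We say that the algorithm *converges locally with factor $\lambda<1$* if there are a norm $\|\cdot\|_*$ and positive constants $r,c,C,n_0$ with the following property. For $n\ge n_0$ and $1\le z\le cn$, with probability at least $1-e^{-z}$, every run with tolerance $z$ and $\|\theta^{(0)}-\theta^*\|_*\le r$ satisfies

$$\|\theta^{(k+1)}-\theta^*\|_*\le\lambda\|\theta^{(k)}-\theta^*\|_*+C\sqrt{z/n}\qquad\text{for all }k\ge0. \tag{3}$$

The exact algorithm then has error $O_{\mathbb P}(n^{-1/2})$ after $O(\log n)$ cycles. Taking $z=2\log n$ and using the Borel–Cantelli lemma gives, with probability 1 and uniformly in the starting value,

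$$\limsup_{k\to\infty}\|\theta^{(k)}-\theta^*\|=O\big(\sqrt{\log n/n}\big).$$

This is the conclusion of Wang and Titterington, with a rate.

For random functions $\xi_n(t)$ and a symmetric matrix $B$, write $\xi_n\triangleleft B$ if, for every $\varepsilon>0$, there are positive $r,c,C,n_0$ such that

$$\mathbb P\big\{\xi_n(t)>n(\tfrac12t^\top Bt+\varepsilon\|t\|^2)+z\big\}\le Ce^{-cz}\qquad(\|t\|\le r,\ z\ge0,\ n\ge n_0).$$

This concerns one value of $t$ at a time, and such relations may be added. By Markov's inequality the relation holds if, for each $\varepsilon$, some $\sigma>0$ gives

$$\mathbb Ee^{\sigma\xi_n(t)}\le C\exp\{\sigma n(\tfrac12t^\top Bt+\varepsilon\|t\|^2)\}$$

for small $t$ and large $n$. Taking $\sigma$ small shows that $\pm t^\top V_n\triangleleft0$ for any vectors $V_n$ with $\mathbb Ee^{t^\top V_n}\le Ce^{Cn\|t\|^2}$ for small $t$.

Let $L_n(t)=\log\{p_n(Y|\theta^*+t)/p_n(Y|\theta^*)\}$. We call $J_-$ a *lower information matrix* if $L_n\triangleleft-J_-$, and $J_+$ an *upper information matrix* if $-L_n\triangleleft J_+$. Adding the two relations shows that $J_-\le J_+$.

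**Lemma 1.** *(a) Suppose that $Y'$ is a function of the complete data which determines $Y$. A lower information matrix for $Y$ is also one for $Y'$, and an upper information matrix for $Y'$ is also one for $Y$.*

*(b) $\Sigma$ is always an upper information matrix.*

*(c) Suppose that some statistics $g_n(Y)$ satisfy $\mathbb Ee^{t^\top(U_n-g_n)}\le Ce^{nt^\top Mt/2}$ for small $t$ and large $n$. Then $\Sigma-M$ is a lower information matrix.*

*Proof.* The log-likelihood ratio $L_n'$ of $Y'$ satisfies $\mathbb E[e^{L_n'}|Y]=e^{L_n}$. Hence $L_n'-L_n\triangleleft0$, which gives (a). For (b), apply (a) to the complete data, whose log-likelihood ratio is $t^\top U_n-nA_n(t)+R_n$, and use (2). For (c), put $V_n=U_n-g_n$ and note that

$$L_n(t)\le t^\top U_n-t^\top V_n-nA_n(t)+\log\mathbb E[e^{t^\top V_n}|Y]+C.$$

The first four terms are respectively $\triangleleft\,0$, $\triangleleft\,0$, $\triangleleft-\Sigma$ and $\triangleleft\,M$. $\square$

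Put $M_+=\Sigma-J_-$ and $M_-=\Sigma-J_+$. Call $\lambda>0$ *admissible* if

$$M_-<\lambda\Sigma,\qquad M_+<\lambda^2\,\Sigma(2\lambda\Sigma-M_-)^{-1}\Sigma. \tag{4}$$

**Theorem 1.** *Assume (A1)–(A3).*

*(a) Let $J_->0$ and $J_+$ be lower and upper information matrices with*

$$J_-^{-1}-J_+^{-1}<\Sigma^{-1}. \tag{5}$$

*Then admissible values $\lambda<1$ exist, and the algorithm converges locally with each of them as factor.*

*(b) Let $J$ be both a lower and an upper information matrix, and let $\rho$ be the largest eigenvalue of $I-\Sigma^{-1}J$. The algorithm converges locally with every factor in $(\rho,1)$ and with no factor below $\rho$. In particular, it does so with some factor if and only if $J$ is nonsingular.*

*Proof.* After a linear change of parameter we may take $\Sigma=I$. At $\lambda=1$, (4) says that $J_+>0$ and

$$J_->I-(I+J_+)^{-1}=(I+J_+^{-1})^{-1},$$

which is (5). By continuity some $\lambda<1$ is admissible. Fix any such value and put $\eta=\sqrt{z/n}$.

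Consider the convex function $F_n(t)=n^{-1}\log\mathbb E[e^{t^\top U_n}|Y]$. By Lemma 2 in Appendix A, for any $\varepsilon>0$ there is a fixed ball about $0$ throughout which, with probability at least $1-e^{-z}$,

$$\tfrac12t^\top M_-t-\varepsilon\|t\|^2-C\eta^2\le F_n(t)\le\tfrac12t^\top M_+t+\varepsilon\|t\|^2+C\eta^2. \tag{6}$$

We work on this event. Suppose that $t=\theta^{(k)}-\theta^*$ is small and that $\langle A_n\rangle_\theta\le1$, as is true when $k=0$. Then

$$q_X^\circ\propto p_n(X|Y,\theta^*)\exp\{t^\top U_n+\langle R_n\rangle_\theta\},\qquad|\langle R_n\rangle_\theta|\le2C_0.$$

Let $a=\langle U_n\rangle_X/n$. Apply the entropy inequality $\mathbb E_qV\le\mathrm{KL}(q\|q^\circ)+\log\mathbb E_{q^\circ}e^V$ to $V=(s-t)^\top U_n$. This gives, for all $s$,

$$(s-t)^\top a\le F_n(s)-F_n(t)+(z+4C_0)/n.$$

For $s$ in the ball, (6) now yields

$$(s-t)^\top a\le\tfrac12s^\top M_+s-\tfrac12t^\top M_-t+\varepsilon(\|s\|^2+\|t\|^2)+C\eta^2. \tag{7}$$

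The choice $s=t+(\|t\|+\eta)a/\|a\|$ shows that $\|a\|\le C(\|t\|+\eta)$. Thus $a$ is as small as we wish when $r$ and $c$ are small.

Define

$$N=\lambda I-M_-,\qquad B=\lambda^{-2}(2\lambda I-M_-),\qquad\|t\|_*^2=t^\top Nt.$$

By (4), $N$ and $B$ are positive definite, and $M_+\le B^{-1}-c_0I$ for some $c_0>0$. Taking $s=Ba$ in (7), we obtain

$$a^\top Ba+(c_0-2\varepsilon)\|Ba\|^2\le2t^\top a-t^\top M_-t+2\varepsilon\|t\|^2+C\eta^2.$$

Since $2t^\top a\le\lambda\|t\|^2+\lambda^{-1}\|a\|^2$ and $B-\lambda^{-1}I=\lambda^{-2}N$, it follows that

$$\lambda^{-2}\|a\|_*^2+(c_0-2\varepsilon)\|Ba\|^2\le\|t\|_*^2+2\varepsilon\|t\|^2+C\eta^2.$$

The quantities $c_0$, $B$ and $N$ do not depend on $\varepsilon$. For small $\varepsilon$ we therefore have $\|a\|_*\le\lambda'\|t\|_*+C\eta$ with $\lambda'<\lambda$.

By Lemma 3 in Appendix A, stage (ii) produces a density with $\langle A_n\rangle_\theta\le1$ and

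$$\|\theta^{(k+1)}-\theta^*-a\|\le\varepsilon'\|a\|+Cn^{-1/2}, \tag{8}$$

where $\varepsilon'$ may be taken arbitrarily small. This proves (3) for the present $k$. If $c$ is so small that $C\eta\le(1-\lambda)r$, the new iterate remains within distance $r$ of $\theta^*$. Part (a) follows by induction.

For (b), let $M=I-J$. Every $\lambda>\rho$ is admissible, because $\mu(2\lambda-\mu)<\lambda^2$ for each eigenvalue $\mu$ of $M$. For the converse, (7) becomes

$$(s-t)^\top(a-Mt)\le\tfrac12(s-t)^\top M(s-t)+\varepsilon(\|s\|^2+\|t\|^2)+C\eta^2.$$

Take $s-t$ of length $\sqrt\varepsilon\|t\|+\eta$ in the direction of $a-Mt$. Then $\|a-Mt\|\le C_1\sqrt\varepsilon\|t\|+C\eta$, with $C_1$ independent of $\varepsilon$.

Suppose that (3) holds in some norm. With $z=1$, the events (3) and (6) intersect. Start from a small $t\ne0$ with $Mt=\rho t$, use (8), and let $n\to\infty$. We find that $\rho\le\lambda+O(\sqrt\varepsilon+\varepsilon')$, so $\rho\le\lambda$. $\square$

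Taking $J_+=\Sigma$ and using Lemma 1, we obtain the following consequence.

**Corollary 1.** *Suppose that some lower information matrix satisfies $J_->\Sigma/2$, and let $\rho_+$ be the largest eigenvalue of $I-\Sigma^{-1}J_-$. The algorithm converges locally with every factor in $(2\rho_+,1)$. This remains true if any further function of the complete data is added to the observations.*

## 4 CONVERGENCE FOR HIDDEN MARKOV MODELS

Let $\mathcal S$ be a finite set, and let the initial state $s_0$ have a known law $\nu$. Given the past and $s_{i-1}=s$, let $(s_i,x_i,y_i)$ have density

$$f(s,s',x,y)\exp\{\theta^\top u(s,s',x,y)-\psi(\theta)\}\,\frac{w_\theta(s')}{w_\theta(s)}. \tag{9}$$

Here $e^{\psi(\theta)}$ and $w_\theta$ are the Perron root and right eigenvector of the matrix $K_\theta(s,s')=\int fe^{\theta^\top u}\,dx\,dy$. The dominating measures may be discrete. We assume that $K_\theta$ is finite on $\Theta$ and irreducible, and that $\Sigma=D^2\psi(\theta^*)>0$. Only $Y=(y_1,\dots,y_n)$ is observed.

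This is the usual exponential family of Markov kernels (see Hayashi and Watanabe, 2016). It includes chains with unknown transition probabilities on a given strongly connected graph, with known or exponential family emissions. With conjugate priors, stages (i) and (ii) are then the updates of MacKay (1997) and Beal (2003). Forbidden transitions, periodicity and observations that are deterministic functions of the states are all allowed.

Let $\pi$ be the stationary law of the states at $\theta^*$. A subscript $\pi$ means that $s_0\sim\pi$, whatever the value of $\theta$. Let $\Delta_\ell$ be the score at $\theta^*$ of $(y_1,\dots,y_\ell,s_\ell)$ given $s_0$, and put $J_\ell=\ell^{-1}\mathbb E_\pi\Delta_\ell\Delta_\ell^\top$. Revealing an intermediate state cannot reduce the information, and it splits the score into two uncorrelated parts. Thus $\ell J_\ell$ is subadditive, so that

$$J=\lim_{\ell\to\infty}J_\ell\quad\text{exists, and}\quad J\le J_\ell\le J_1.$$

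**Theorem 2.** *For model (9), $J$ is both a lower and an upper information matrix, and the conclusions of Theorem 1(b) hold for every prior satisfying (A3). Moreover, $J$ is nonsingular whenever the Fisher information of $Y$ is at least $cnI$ for all large $n$.*

*Proof.* We first check (A1) and (A2). The function $\psi$ is analytic because the Perron root is simple. It is convex because the Perron root of a matrix with log-convex entries is log-convex (Kingman, 1961). For an allowed transition,

$$K_\theta(s,s')w_\theta(s')\le e^{\psi(\theta)}w_\theta(s).$$

Convexity gives $\log K_\theta(s,s')\ge-C(1+\|t\|)$ and $\|t\|\le C\{1+A_n(t)\}$. Therefore $\log\{w_\theta(s')/w_\theta(s)\}\le C\{1+A_n(t)\}$. By irreducibility this extends to all pairs of states. The factors $w_\theta$ in the likelihood telescope, so (A2) follows.

Next we show that $J$ is an upper information matrix. Fix a prime $\ell>|\mathcal S|$, so that the $\ell$-step chain is irreducible. Let $L_n^{(\ell)}$ and $\Delta_n^{(\ell)}$ be the log-likelihood ratio and score of the enlarged observation $(Y,s_0,s_\ell,s_{2\ell},\dots,s_n)$. Define $G_n$ by

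$$L_n^{(\ell)}(t)=t^\top\Delta_n^{(\ell)}-\tfrac n2t^\top J_\ell t+G_n(t). \tag{10}$$

Put $\kappa=1/\min_s\pi(s)$, so that $\mathbb P\le\kappa\mathbb P_\pi$. Lemma 4 in Appendix B gives $-G_n\triangleleft0$. The score is a conditional expectation of $U_n$ plus a bounded term, so (2) and Jensen's inequality give $-t^\top\Delta_n^{(\ell)}\triangleleft0$. By Lemma 1(a), $J_\ell$ is an upper information matrix for $Y$, and hence so is the limit $J$.

The Fisher information of $Y$ is at most $\operatorname{Cov}\Delta_n^{(\ell)}=nJ_\ell+o(n)$. Letting $\ell\to\infty$ proves the last assertion of the theorem.

It remains to prove that $L_n\triangleleft-J$. Let $\bar p_t$ be the density of an observed block when $s_0\sim\pi$, and let $\bar L_b=\log(\bar p_t/\bar p_0)$ for a block of length $b$. Lemma 5 in Appendix B shows that for every $\omega>0$ there is $C_\omega$ such that, for each $H\ge1$ and all sufficiently large $b$,

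$$\sup_{\|t\|\le H/\sqrt b}\mathbb P_\pi\big\{\bar L_b(t)>-\tfrac b2t^\top Jt+C_\omega H\big\}\le4\omega. \tag{11}$$

Given $\varepsilon>0$, put

$$\gamma=4\varepsilon^{-1}\log(2\kappa^2),\qquad4\omega=e^{-\gamma\|J\|}.$$

Choose $H\ge1$ with $H^2\ge2\gamma$ and $C_\omega H\le\varepsilon H^2/4$, and set $\sigma=\gamma/H^2\le\frac12$. For small $t\neq0$ let $b=\lfloor H^2/\|t\|^2\rfloor$, so that (11) applies and $b\|t\|^2\ge H^2/2$. By Hölder's inequality, the exceptional event in (11) contributes at most

$$(4\omega)^{1-\sigma}\le e^{-\gamma\|J\|/2}\le e^{-\sigma bt^\top Jt/2}$$

to $\mathbb E_\pi e^{\sigma\bar L_b}$. Hence

$$\mathbb E_\pi e^{\sigma\bar L_b(t)}\le2\exp\{\sigma(-\tfrac b2t^\top Jt+C_\omega H)\}. \tag{12}$$

Cut $Y$ into $k=\lfloor n/b\rfloor$ blocks $Y_j$ of length $b$ and one shorter block. Summing over the states between blocks gives

$$p_n(Y|\theta^*+t)\le\prod_{j}\max_sp(Y_j|s,\theta^*+t)\le\kappa^{k+1}\prod_j\bar p_t(Y_j). \tag{13}$$

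Thus $L_n(t)\le W_1+W_2$, where

$$W_1=\sum_j\log\frac{\kappa\,\bar p_t(Y_j)}{\bar p_0(Y_j)},\qquad W_2=\log\frac{\prod_j\bar p_0(Y_j)}{p_n(Y|\theta^*)}.$$

Clearly $\mathbb Ee^{W_2}\le1$. To bound $W_1$, use (13) at $t=0$ to compare the law of $Y$ with that of independent blocks. Apply (12) to the full blocks and Jensen's inequality to the short one. This gives

$$\begin{aligned}\mathbb Ee^{\sigma W_1}&\le\kappa^2\big[2\kappa^2\exp\{\sigma(-\tfrac b2t^\top Jt+C_\omega H)\}\big]^k\\&\le\kappa^2\exp\{\sigma kb(-\tfrac12t^\top Jt+\varepsilon\|t\|^2)\}.\end{aligned}$$

Replacing $kb$ by $n$ costs only a constant factor, since $(n-kb)\|t\|^2\le H^2$. Markov's inequality for $W_1$ and $W_2$ completes the proof. $\square$

**Remark 2.** *With one state, (9) is the model of Wang and Titterington, $J$ is the Fisher information of $y$, and $\rho$ is the classical rate of Dempster, Laird and Rubin (1977). Their theorem needs two corrections. First, the factor $\frac12$ in their equation (14), which yields their contraction constant, should be absent. Secondly, a condition such as $J>0$ is required. In their own example $x\sim N(\theta_1,1)$, $y-x\sim N(\theta_2,1)$, the iterates of $\theta_1-\theta_2$ converge to its prior mean whatever the data.*

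**Remark 3.** *Theorem 2 cannot be obtained by bounding the derivative of the iteration map. Let $s_0$ be uniform on $\{\pm1\}$, let $s_1,s_2,\dots$ be independent with probabilities $e^{\theta s}/(2\cosh\theta)$, and observe $y_i=s_{i-1}s_i$. At $\theta^*=0$ the Fisher information of $Y$ is zero for every $n$. The derivative of the map at $0$ is $(1+o(1))(\sum_is_i)^2/n$, which converges in law to $\chi_1^2$ and so exceeds $1$ with probability about $0.32$. Nevertheless $J=\Sigma=1$, because $s_0$ and $Y$ determine all the states. The algorithm therefore converges locally with every factor in $(0,1)$.*

## 5 CONVERGENCE FOR HIDDEN RANDOM FIELDS

Let $\zeta$ be a field with finitely many values at each of the $n$ sites of a cube or torus in $\mathbb Z^d$. It comprises the hidden variables and the observation noise, and each $y_i$ is a function of $\zeta$ near site $i$. By a *local sum* we mean a sum over sites of uniformly bounded functions with uniformly bounded range.

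Suppose that (1) holds with $R_n=0$ and with $T_n$ a local sum. Suppose also that, at $\theta^*$, $\zeta$ is a finite-range Gibbs field satisfying Dobrushin's condition uniformly in $n$. No condition is placed on the law of $\zeta$ given $Y$.

**Corollary 2.** *Assume (A3) and $n^{-1}\operatorname{Cov}T_n\to\Sigma>0$. If a local sum $g_n(Y)$ satisfies $n^{-1}\operatorname{Cov}(T_n-g_n)\to M<\Sigma/2$, the algorithm converges locally.*

*Proof.* Under Dobrushin's condition, bounded functions of boundedly many sites have covariance decaying exponentially in the distance between their supports. The rate depends only on the range and the Dobrushin coefficient (Föllmer, 1982; Künsch, 1982). The condition persists when the law is tilted by a small multiple of a local sum.

Among any three sites, one lies at least half their diameter away from the other two. A third joint cumulant is the covariance of one term with the product of the other two centred terms, so it decays exponentially in that diameter. Consequently the cumulant generating function of a local sum has third derivatives $O(n)$ near $0$.

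This gives (A1). After centring $g_n$, it also gives the hypothesis of Lemma 1(c) with $M+\varepsilon I$ in place of $M$. Corollary 1 now applies. $\square$

As an example, put independent uniform signs $x_i$ on a two-dimensional torus. On each edge observe $y_{ij}=x_ix_j\epsilon_{ij}$, where the $\epsilon_{ij}$ are independent signs equal to $-1$ with unknown probability $p$. Here $T_n=\sum\epsilon_{ij}$. Let $Q_n$ be the sum, over unit squares, of the product of the four $y_{ij}$, which equals the product of the four $\epsilon_{ij}$. With $\mu=1-2p$,

$$\operatorname{Var}T_n=2n(1-\mu^2),\qquad\operatorname{Cov}(T_n,Q_n)=4n\mu^3(1-\mu^2),$$

$$\operatorname{Var}Q_n=n\{1-\mu^8+4(\mu^6-\mu^8)\}.$$

The squared correlation is $8\mu^6/(1+\mu^2+\mu^4+5\mu^6)$, which exceeds $\frac12$ for $\mu\ge\frac34$. Taking $g_n$ to be the regression of $T_n$ on $Q_n$, we obtain local convergence for every $p\in(0,\frac18]$.

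The conditional law in this example is the random-bond Ising model used by Rebeschini and van Handel (2015) to show failure of conditional mixing. Its critical point is located numerically at $p\approx0.109$ (Honecker, Picco and Pujol, 2001), inside our range.

Stage (i) may here be restricted to products over squares of side $b$. Deleting the bonds between squares changes the log-density by $O(n/b)$, so the best such product has tolerance $O(n/b)$. For large $b$, (3) then gives final error $O(b^{-1/2})$.

## 6 SHARPNESS OF THE CRITERION

We now show that convergence can fail whenever the scalar inequality (5) is strictly reversed. We do not settle the case of equality.

**Theorem 3.** *Let $0<j_-<j_+\le1$ with $1/j_--1/j_+>1$, and let $0<p_0<1$. There is a model satisfying (A1)–(A3), with $m=1$, $\theta^*=0$ and $\Sigma=1$, that has $j_-$ and $j_+$ as lower and upper information and has the following property. Every neighbourhood of $0$ contains a nondegenerate closed interval, not containing $0$, which the exact iteration maps into itself with probability at least $p_0-o(1)$.*

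*Proof.* Put $\mu=1-j_-$. The hypothesis is equivalent to $j_+-j_->j_-^2/\mu$. We can therefore choose $\delta$ with

$$j_-/\mu<\delta<1,\qquad\mu\delta^2\le j_+-j_-.$$

Let $q=(1-\delta)/(1+\delta)$ and $E=(-\infty,0]\cup\{q^l:l\ge0\}$. Then $\operatorname{dist}(x,E)\le\delta|x|$ for $x\le1$. Let $E_n$ be the set of points within $n^{-1/4}$ of $E$.

Take independent $y_i\sim N(j_-\theta,j_-)$ and $x_i\sim N(\mu\theta,\mu)$, with a standard normal prior. Observe the $y_i$ and one binary variable $Z$, which equals $1$ with conditional probability $p_0\mathbf 1\{\bar x\in E_n\}$. Then (1) holds with $T_n=\sum(x_i+y_i)$, $\psi_n(\theta)=\theta^2/2$ and $R_n=0$. The $y_i$ alone have log-likelihood ratio $nt\bar y-nj_-t^2/2$, so $j_-$ is a lower information by Lemma 1(a).

Write $\mathbb P_t$ for probability at parameter $t$. We have $\mathbb P_t(Z=0)\ge1-p_0$. Integrating over an interval of length $n^{-1/2}$ at a point of $E$ nearest to $\mu t$ gives

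$$\mathbb P_t(Z=1)\ge c\exp\big[-n\{\operatorname{dist}(\mu t,E)+n^{-1/2}\}^2/(2\mu)\big]. \tag{14}$$

For either value of $Z$ and $|t|\le1$, it follows that

$$-L_n(t)\le-nt\bar y+\tfrac n2j_-t^2+n(\delta\mu|t|+n^{-1/2})^2/(2\mu)+C.$$

Thus $j_-+\mu\delta^2$ is an upper information, and hence so is $j_+$.

The event $Z=1$ has probability tending to $p_0$. On it, the iteration map is

$$\Phi_n(t)=\frac n{n+1}\big\{\bar y+\mathbb E_t[\bar x\mid\bar x\in E_n]\big\}.$$

Now $1>\mu>1/(1+\delta)=(1+q)/2$. Hence $q^l$ is the unique point of $E$ nearest to $\mu t$ for all $t$ in a small closed interval centred at $q^l$. By (14) and the Gaussian tail bound, the conditional mean tends to $q^l$ uniformly on that interval. Since $\bar y\to0$, $\Phi_n$ maps the interval into itself for large $n$. These intervals accumulate at $0$. $\square$

The case $j_+=1$ shows that the threshold in Corollary 1 is sharp. If independent observations carry more than half of the complete information, no additional data can destroy local convergence. For every positive fraction below one half, a single additional bit can destroy it.

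## Appendix A

Here we prove the two estimates used in Theorem 1. Throughout, $\Sigma=I$.

**Lemma 2.** *For every $\varepsilon>0$ there are $r,c,C$ such that, for large $n$ and $1\le z\le cn$, (6) holds simultaneously for all $\|t\|\le r$ with probability at least $1-e^{-z}$.*

*Proof.* By (A2), $|nF_n-L_n-nA_n|\le C$ near $0$. Hence $nF_n\triangleleft M_+$ and $-nF_n\triangleleft-M_-$. Apply these relations at the points $t=j/\sqrt n$, $j\in\mathbb Z^m$, of a small ball, replacing $z$ by $C'z+\varepsilon\|j\|^2$. The total failure probability is at most

$$Ce^{-cC'z}\sum_je^{-c\varepsilon\|j\|^2},$$

which is below $e^{-z}$ for large $C'$. Off this event, (6) holds at those lattice points with $2\varepsilon$ in place of $\varepsilon$.

Any $t$ is a convex combination of the vertices of its lattice cube. The corresponding average of a fixed quadratic form differs from its value at $t$ by $O(1/n)$. Convexity therefore extends the upper bound to a whole, slightly smaller, ball.

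For the lower bound, shrink the ball again. Let $t_0$ be a lattice point nearest to $t$, and let $a_0$ be a subgradient of $F_n$ at $t_0$. Comparing the values of $F_n$ at $t_0$ and $t_0+(\|t_0\|+\eta)a_0/\|a_0\|$ gives $\|a_0\|\le C(\|t_0\|+\eta)$. Thus

$$F_n(t)\ge F_n(t_0)-C(\|t\|+\eta)n^{-1/2}.$$

Moving the quadratic lower bound from $t_0$ to $t$ costs an amount of the same order. The total loss is at most $\varepsilon\|t\|^2+C\eta^2$. Replacing $\varepsilon$ by $\varepsilon/3$ finishes the proof. $\square$

**Lemma 3.** *For every $\varepsilon'>0$ there are $r_1,C$ such that, for large $n$ and $\|a\|\le r_1$, stage (ii) yields a proper density satisfying (8) and $\langle A_n\rangle_\theta\le1$.*

*Proof.* The new density is proportional to

$$p(\theta)\exp\{n(t^\top a-A_n(t))+\langle R_n\rangle_X\}.$$

Choose $r_0\le\frac12$ so that, on $\|t\|\le r_0$ and for large $n$, $\frac12I\le D^2A_n\le2I$ and the prior is bounded above and away from zero. On this ball $A_n\le\frac14$. Outside it, convexity gives $A_n(t)\ge r_0\|t\|/4$, so that $t^\top a\le A_n(t)/2$ when $\|a\|\le r_0/8$.

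Hence $t^\top a-A_n(t)$ attains its maximum $v\ge0$ at a point $\hat t$ with $DA_n(\hat t)=a$ and $\|\hat t\|\le2\|a\|$. By (A1), $\|\hat t-a\|\le\varepsilon'\|a\|$ for small $r_1$ and large $n$.

Divide the unnormalised density by $e^{nv}$. On the ball it lies between $ce^{-n\|t-\hat t\|^2}$ and $Ce^{-n\|t-\hat t\|^2/4}$, so its integral is at least $cn^{-m/2}$. Outside the ball it is at most $p(\theta)e^{-nA_n(t)/4}$ for large $n$, by (A2). Its integral there against $1+\|t\|+A_n(t)$ is exponentially small. Therefore $\langle\|t-\hat t\|\rangle_\theta\le Cn^{-1/2}$ and $\langle A_n\rangle_\theta\le1$. $\square$

## Appendix B

Here we prove the two estimates used in Theorem 2. All probabilities refer to the stationary chain.

**Lemma 4.** *Fix a prime $\ell>|\mathcal S|$. For every real $\sigma$ and every $\varepsilon>0$ there is $r>0$ such that the remainder in (10) satisfies*

$$\mathbb E_\pi e^{\sigma G_n(t)}\le2e^{\varepsilon n\|t\|^2}\qquad(n\ge1,\ \|t\|\le r).$$

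*Proof.* By the Markov property, $G_n$ is a sum of shifted copies of $G_\ell$ and a term for the last incomplete block. Let $\mathcal G$ be the $\sigma$-field generated by $(s_0,s_\ell,y_1,\dots,y_\ell)$, and put $V=U_\ell-\mathbb E_\pi[U_\ell|\mathcal G]$. Both $V$ and $\Delta_\ell$ have exponential moments near $0$. Up to a term bounded by $C\|t\|^2$, $G_\ell(t)$ equals $d(t)=\log\mathbb E_\pi[e^{t^\top V}|\mathcal G]$, and

$$0\le d(t)\le\|t\|^2\,\mathbb E_\pi\big[\|V\|^2e^{\|t\|\|V\|}\,\big|\,\mathcal G\big],\qquad\mathbb E_\pi e^{kd(t)}\le\mathbb E_\pi e^{kt^\top V}\quad(k\ge1).$$

Thus $G_\ell(t)$ has $L^4$ norm $O(\|t\|^2)$, and each fixed exponential moment of $|G_\ell(t)|$ is bounded as $t\to0$. Expanding the identity $\mathbb E_\pi[e^{L_\ell^{(\ell)}(t)}|s_0]=1$ now gives $\mathbb E_\pi[\Delta_\ell|s_0]=0$ and

$$\mathbb E_\pi[G_\ell(t)|s_0=s]=t^\top\Gamma(s)t+o(\|t\|^2),\qquad\Gamma(s)=\tfrac12\big\{\ell J_\ell-\mathbb E_\pi[\Delta_\ell\Delta_\ell^\top|s_0=s]\big\}.$$

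The function $\Gamma$ has mean zero under $\pi$, and the $\ell$-step transition matrix $\Pi$ is irreducible. Hence $\Gamma=\chi-\Pi\chi$ for some matrix-valued function $\chi$. With $v(s)=1+\sigma t^\top\chi(s)t$, we obtain

$$\mathbb E_\pi[e^{\sigma G_\ell(t)}v(s_\ell)|s_0=s]=v(s)\{1+o(\|t\|^2)\}.$$

Iterate this over the complete blocks. The incomplete block and the ratio $\max v/\min v$ each contribute a factor $1+o(1)$ as $t\to0$, uniformly in $n$. $\square$

**Lemma 5.** *For every $\omega>0$ there is $C_\omega$, independent of $H$, such that (11) holds for each $H\ge1$ and all sufficiently large $b$.*

*Proof.* Here $Y=(y_1,\dots,y_b)$. For $e\in\mathcal S^2$ let $h_b(e)=\mathbb P_\pi\{(s_0,s_b)=e|Y\}$. We first show that there is $\delta_0>0$, depending only on $\omega$, such that for every $\delta\in(0,\delta_0)$

$$\limsup_{b\to\infty}\mathbb P_\pi\{\delta\le h_b(e)<\delta_0\text{ for some }e\}\le\omega. \tag{15}$$

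Write $h_b(s,s')=\alpha_b(s)\beta_b(s,s')$, where

$$\alpha_b(s)=\mathbb P_\pi(s_0=s|Y),\qquad\beta_b(s,s')=\mathbb P_\pi(s_b=s'|s_0=s,Y).$$

The vector $\alpha_b$ is a bounded martingale. Extend the chain to negative times. By stationarity and the Markov property, $\beta_b(s_0,\cdot)$ has the law of

$$\mathbb P_\pi\big(s_0=\cdot\;\big|\,(s_i)_{i\le-b},(y_i)_{i\le0}\big),$$

which is a bounded reverse martingale in $b$. Both vectors therefore converge in law.

Choose $\delta_1$ so that the limit of the first has an entry in $(0,\delta_1]$ with probability at most $\omega/2$. Then choose $\delta_2$ so that the limit of the second has an entry in $(0,\delta_2]$ with probability at most $\omega\delta_1/2$. Put $\delta_0=\delta_1\delta_2$.

On the event in (15), either $\alpha_b$ has an entry in $[\delta,\delta_1]$, or there is an $s$ with $\alpha_b(s)>\delta_1$ for which $\beta_b(s,\cdot)$ has an entry in $[\delta,\delta_2]$. By conditioning on $Y$, the latter event has probability at most

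$$\delta_1^{-1}\,\mathbb P_\pi\{\beta_b(s_0,\cdot)\text{ has an entry in }[\delta,\delta_2]\}.$$

The portmanteau theorem now gives (15).

Regard the score $\Delta_b$ as a function $\Delta_b(e)$ of the endpoints and of $Y$. Then

$$\mathbb E_\pi\sum_eh_b(e)\|\Delta_b(e)\|^2\le b\operatorname{tr}J_1.$$

Put $C'=\{\operatorname{tr}J_1/(\omega\delta_0)\}^{1/2}$ and let $\|t\|\le H/\sqrt b$. By Markov's inequality and (15), with probability at least $1-2\omega-o(1)$,

$$|t^\top\Delta_b(e)|\le C'H\quad\text{for every }e\text{ with }h_b(e)\ge\delta. \tag{16}$$

The constant $C'$ depends on neither $\delta$ nor $H$.

For a prime $\ell>|\mathcal S|$ consider the event

$$\mathcal B=\{h_b(s_0,s_b)<\delta\}\cup\{L_b^{(\ell)}(t)>t^\top\Delta_b-\tfrac b2t^\top Jt+1\}.$$

Its first part has probability at most $|\mathcal S|^2\delta$. Since $J_\ell\ge J$, its second part requires either $G_b(t)>\frac12$ or $t^\top(\Delta_b^{(\ell)}-\Delta_b)>\frac12$. Lemma 4, with $\sigma$ arbitrarily large, shows that $\mathbb P_\pi\{G_b(t)>\frac12\}\to0$ uniformly in $t$. Also, $\Delta_b$ is a conditional expectation of $\Delta_b^{(\ell)}$, so their difference has covariance $b(J_\ell-J_b)+O(1)$. Therefore

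$$\limsup_{b\to\infty}\,\sup_t\,\mathbb P_\pi(\mathcal B)\le|\mathcal S|^2\delta+4H^2\|J_\ell-J\|. \tag{17}$$

On the event (16),

$$e^{\bar L_b(t)}=\mathbb E_\pi\big[e^{L_b^{(\ell)}(t)}\big|Y\big]\le e^{-bt^\top Jt/2+C'H+1}+\mathbb E_\pi\big[e^{L_b^{(\ell)}(t)}\mathbf 1_{\mathcal B}\big|Y\big].$$

The first term is at least $e^{-H^2\|J\|/2}$. By Jensen's inequality, the second moment of $e^{L_b^{(\ell)}}$ is at most that of the complete-data likelihood ratio. The Cauchy–Schwarz inequality and (2) then bound the mean of the second term by $Ce^{CH^2}\mathbb P_\pi(\mathcal B)^{1/2}$, with $C$ independent of $\ell$ and $\delta$.

For the given $H$, use (17) to choose $\delta$ so small and $\ell$ so large that, for large $b$, the second term exceeds the first with probability at most $\omega$. This proves (11) with $C_\omega=C'+2$. $\square$

## References

Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45.

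Beal, M. J. (2003). *Variational Algorithms for Approximate Bayesian Inference.* PhD thesis, University College London.

Bhattacharya, A., Pati, D. and Yang, Y. (2023). On the convergence of coordinate ascent variational inference. arXiv:2306.01122.

Bickel, P. J., Ritov, Y. and Rydén, T. (1998). Asymptotic normality of the maximum-likelihood estimator for general hidden Markov models. *Ann. Statist.* 26.

Caprio, R., Corenflos, A. and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.

Comets, F. and Gidas, B. (1992). Parameter estimation for Gibbs distributions from partially observed data. *Ann. Appl. Probab.* 2.

Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Statist. Soc. B* 39.

Douc, R., Moulines, E., Olsson, J. and van Handel, R. (2011). Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.* 39.

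Föllmer, H. (1982). A covariance estimate for Gibbs measures. *J. Funct. Anal.* 46.

Hayashi, M. and Watanabe, S. (2016). Information geometry approach to parameter estimation in Markov chains. *Ann. Statist.* 44.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report.

Honecker, A., Picco, M. and Pujol, P. (2001). Universality class of the Nishimori point in the 2D ±J random-bond Ising model. *Phys. Rev. Lett.* 87.

Kaijser, T. (1975). A limit theorem for partially observed Markov chains. *Ann. Probab.* 3.

Kingman, J. F. C. (1961). A convexity property of positive matrices. *Quart. J. Math.* 12.

Künsch, H. (1982). Decay of correlations under Dobrushin's uniqueness condition and its applications. *Comm. Math. Phys.* 84.

Le Cam, L. and Yang, G. L. (1988). On the preservation of local asymptotic normality under information loss. *Ann. Statist.* 16.

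Leroux, B. G. (1992). Maximum-likelihood estimation for hidden Markov models. *Stochastic Process. Appl.* 40.

MacKay, D. J. C. (1997). Ensemble learning for hidden Markov models. Technical report, University of Cambridge.

Rebeschini, P. and van Handel, R. (2015). Phase transitions in nonlinear filtering. *Electron. J. Probab.* 20.

Wang, B. and Titterington, D. M. (2004). Convergence and asymptotic normality of variational Bayesian approximations for exponential family models with missing values. *Proc. 20th Conference on Uncertainty in Artificial Intelligence.*

Yang, F., Balakrishnan, S. and Wainwright, M. J. (2017). Statistical and computational guarantees for the Baum–Welch algorithm. *J. Mach. Learn. Res.* 18.

Zhang, Y. and Yang, Y. (2023). Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.
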